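# PROPER BAYES IMPROVEMENTS ON THE TRUNCATED EQUIVARIANT ESTIMATOR OF A CONSTRAINED LOCATION PARAMETER

Claude

*Autonomous unpublished manuscript*

**Abstract.** A location parameter, known to lie in a closed convex set $\Theta\subset\mathbb R^p$, is to be estimated under squared-error loss. The customary estimator is the projection onto $\Theta$ of the minimum risk equivariant (MRE) estimator. For $X\sim N_p(\theta,I_p)$ this is the restricted maximum likelihood estimator. We show, for $\Theta$ with nonempty interior, that a proper Bayes estimator dominates it if and only if $\Theta$ is not a half-line, a half-plane, or $\mathbb R^p$ with $p\le4$. When $\Theta$ contains a translate of an open cone, the dominance result extends to regular positive densities with six moments whose characteristic function has no nonzero critical point. In particular, the isotonic regression of three or more means is dominated by a proper Bayes estimator under normal, logistic or Laplace errors. In all these cases, the Bayes estimator can be chosen to do as well as any given dominating estimator on any given bounded set. On the half-line, the tails of the density matter: for Student errors with $\nu>2$ degrees of freedom, a proper Bayes minimax estimator exists if and only if $\nu<4$, and a Pareto prior then provides one.

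*Key words and phrases:* Convex parameter space, location family, restricted maximum likelihood estimator, isotonic regression, proper Bayes estimator, minimax estimation, Hardy inequality.

## 1. Introduction

Suppose that we observe $X=\theta+Z$, where $Z$ has a known density $f$ on $\mathbb R^p$ with mean zero, and that we estimate $\theta$ under the loss $|\delta-\theta|^2$. The MRE estimator is $\delta_0(X)=X$. When $\theta$ is known to belong to a closed convex set $\Theta$, there are two standard ways of improving on $\delta_0$. One may truncate the estimator, replacing $X$ by its nearest point $P(X)$ in $\Theta$. Or one may truncate the flat prior which generates $\delta_0$, and use the resulting generalized Bayes estimator $\delta_U$.

Following Katz (1961) and Farrell (1964), Marchand and Strawderman (2005) proved that $\delta_U$ dominates $\delta_0$ on intervals and half-lines for very general densities and losses. Hartigan (2004) proved the same for the normal model and arbitrary convex sets; see also Tsukuma and Kubokawa (2008). These results leave two difficulties. The estimator used in practice is $P$, which is the maximum likelihood estimator for spherically symmetric unimodal $f$, and $\delta_U$ need not dominate it (Marchand and Strawderman (2005), Remark 3.1). Also, the uniform prior is improper when $\Theta$ is unbounded. We ask whether both difficulties can be removed at once: *is there a probability distribution on $\Theta$ whose Bayes estimator dominates $P$?*

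For small balls and normal errors, such priors were given by Marchand and Perron (2001). Less is known for unbounded sets; van Eeden (2006) surveys the subject. The inadmissibility of $\max(0,X)$ for a nonnegative normal mean goes back to Sacks (1963), and Shao and Strawderman (1996) found explicit improvements. For polyhedral cones, shrinkage improvements on $P$ are due to Sengupta and Sen (1991) and Fourdrinier *et al.* (2006), among others. These improvements are not Bayes estimators. In the normal case, complete class theorems supply some generalized Bayes improvement, but do not say whether its prior can be proper.

For $\Theta=\mathbb R^p$ we have $P=\delta_0$, and our question is the classical one about proper Bayes minimax estimators. With normal errors, these exist exactly when $p\ge5$ (Strawderman (1971, 1972), Brown (1971)). Later constructions cover certain normal scale mixtures (Fourdrinier *et al.* (2008)) and multiple shrinkage (Bhagwat *et al.* (2026)).

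Theorem 3.1 and Corollary 3.1 give an affirmative answer, apart from six exceptional types of set, in two settings. The first is the normal model with an arbitrary convex set having interior points. The second is a broad class of densities, with no symmetry or unimodality required, together with a convex set containing a translate of an open cone. We show in fact that the *best* improvement on $P$, in a weighted minimax sense, is proper Bayes. Two nonnegative means, or three ordered means, are already enough. We are not aware of an earlier proper Bayes improvement on $P$ for any unbounded convex set with interior points other than $\mathbb R^p$. The priors are limits of solutions of convex minimization problems, and are not given in closed form.

The main step is a weighted inequality for the risk of an arbitrary Bayes estimator (Proposition 3.1). Its proof treats the Bayes regret as an energy, as in Brown (1971), and borrows the device by which Agmon (1982) derived decay estimates from Hardy-type inequalities. Wiener's Tauberian theory takes the place of the differential identities available in the normal case.

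Section 2 contains the assumptions and four lemmas. The dominance results are in Section 3, and the weighted inequality is proved in Section 4. Section 5 shows that all six exceptions are real in the normal case. Section 6 returns to the half-line, where sufficiently heavy tails turn out to allow an explicit proper Bayes improvement on $\delta_0$.

## 2. Preliminaries and notation

Throughout, $\Theta$ is closed and convex with nonempty interior. The density $f$ is positive and continuous, satisfies $(1+|z|)f(z)\to0$ as $|z|\to\infty$, and has mean zero and finite covariance matrix $\Sigma$. Except in Section 6, we also assume that

$$E|Z|^6<\infty,\qquad \nabla\hat f(\omega)\ne0\quad\text{for all }\omega\neq0, \tag{2.1}$$

where $\hat f$ is the characteristic function. The dominance results hold under either of the following assumptions:

(A) the recession cone $\{e:\Theta+e\subset\Theta\}$ has nonempty interior;

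(B) $f$ is the $N_p(0,I_p)$ density, denoted $\phi$.

DEFINITION 2.1. The set $\Theta$ is *exceptional* if it is a half-line ($p=1$), a half-plane ($p=2$), or $\mathbb R^p$ with $p\le4$.

We write $R(\theta,\delta)$ for the risk and

$$D(\theta,\delta)=R(\theta,P)-R(\theta,\delta)$$

for the gain over the projection. For $\theta\in\Theta$ we have $|P(X)-\theta|\le|Z|$, so $R(\cdot,P)$ is continuous and at most $\operatorname{tr}\Sigma$. By Fatou's lemma, $D(\cdot,\delta)$ is upper semicontinuous on $\Theta$.

Let $d(x)=|x-P(x)|$, and let $s(x)$ be the distance from $x$ to the complement of $\Theta$, with $s\equiv\infty$ if $\Theta=\mathbb R^p$. The letters $c,C$ denote positive constants which may change from line to line. For $\theta\in\Theta$,

$$E_\theta\, d(X)\le E[\,|Z|;\,|Z|>s(\theta)]\le C(1+s(\theta))^{-3}. \tag{2.2}$$

For a nonzero finite measure $\mu$ on $\Theta$, let $m_\mu=f*\mu$. Write $E_x$ for posterior expectation given $X=x$, and let $\delta_\mu(x)=x-E_xZ$ and $\Sigma_\mu(x)$ be the posterior mean and covariance matrix of $\theta$. We call $\delta_\mu$ a proper Bayes estimator. Since $f>0$, it is the unique Bayes estimator up to null sets, and hence is admissible. The Bayes regret of $P$ is

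$$\mathcal E(\mu)=\int m_\mu\,|\delta_\mu-P|^2\,dx .$$

LEMMA 2.1. (a) *For every estimator $\delta$,*

$$\int D(\theta,\delta)\,d\mu=\mathcal E(\mu)-\int m_\mu|\delta-\delta_\mu|^2\,dx\le\mathcal E(\mu). \tag{2.3}$$

(b) *If the measures $\mu_n$ have bounded masses and converge vaguely to $\mu\ne0$, then $m_{\mu_n}\to m_\mu$ and $\delta_{\mu_n}\to\delta_\mu$ pointwise. Moreover, $\mathcal E(\mu)\le\liminf\mathcal E(\mu_n)$ and $D(\theta,\delta_\mu)\ge\limsup D(\theta,\delta_{\mu_n})$.*

PROOF. (a) The posterior expected loss of $\delta$ is $\operatorname{tr}\Sigma_\mu+|\delta-\delta_\mu|^2$. Subtract this from the same expression for $P$, and integrate against $m_\mu$.

(b) The functions $f(z)$ and $zf(z)$ are continuous and vanish at infinity, and $m_\mu>0$. This gives the pointwise convergence, and Fatou's lemma gives the rest. ∎

LEMMA 2.2. *Let $\varrho\ge1$ be a Lipschitz function, and let $\xi$ be a vector field with $|\nabla^j\xi|\le C\varrho^{-1-j}$ for $j=0,1,2$. Then*

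$$E[Z\cdot\xi(\theta+Z)]=\operatorname{tr}(\Sigma\nabla\xi(\theta))+O(\varrho(\theta)^{-3}),\qquad E|\xi(\theta+Z)|^2=|\xi(\theta)|^2+O(\varrho(\theta)^{-3}),$$

*with constants depending only on $f$, $C$ and the Lipschitz constant.*

PROOF. On the segment from $\theta$ to $\theta+z$ we have $1/\varrho\le C(1+|z|)/\varrho(\theta)$. Both Taylor remainders are therefore at most $C(1+|Z|)^6\varrho(\theta)^{-3}$. ∎

The next lemma says that if the posterior mean is close to that of the flat prior, then so is the posterior covariance. We use a form of Wiener's theorem (Rudin (1962), Theorem 7.2.4): if the Fourier transforms of the members of a closed ideal of $L^1(\mathbb R^p)$ have no common zero other than the origin, then the ideal contains every function with integral zero.

LEMMA 2.3. *If $\mu_n$ are probability measures with $\int m_{\mu_n}|\delta_{\mu_n}-x|\,dx\to0$, then $\int m_{\mu_n}\|\Sigma_{\mu_n}-\Sigma\|^2dx\to0$.*

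PROOF. The set $\{k\in L^1:\|k*\mu_n\|_1\to0\}$ is a closed ideal, and by hypothesis it contains the functions $z_if(z)$. By (2.1), their transforms vanish simultaneously only at the origin. The ideal thus contains the functions $(z_iz_j-\Sigma_{ij})f(z)$, which means that

$$\int m_{\mu_n}\|E_xZZ^{\top}-\Sigma\|\,dx\to0 .$$

By Jensen's inequality, $\int m_{\mu_n}|E_xZ|^6$ and $\int m_{\mu_n}\|\Sigma_{\mu_n}\|^3$ are at most $E|Z|^6$. The first bound, the hypothesis and Hölder's inequality give $\int m_{\mu_n}|E_xZ|^2\to0$. Hence $\int m_{\mu_n}\|\Sigma_{\mu_n}-\Sigma\|\to0$. The second bound and Hölder's inequality complete the proof. ∎

The exceptional sets enter only through the following lemma. For $N\ge1$, put

$$w_N(x)=N^2+|\Sigma^{-1}x|^2 .$$

LEMMA 2.4. *If $\Theta$ is not exceptional, there are constants $\Lambda>4$ and $C$ such that, for all large $N$, some smooth vector field $\zeta_N$ satisfies $|\nabla^j\zeta_N|\le Cw_N^{-(1+j)/2}$ on $\mathbb R^p$ for $j=0,1,2$, and*

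$$-2\operatorname{tr}(\Sigma\nabla\zeta_N)-|\zeta_N|^2\ge\Lambda/w_N\qquad\text{on }\Theta. \tag{2.4}$$

PROOF. The set $K=\Sigma^{-1}\Theta$ is not exceptional. It suffices to find a smooth field $\zeta$ with $|\nabla^j\zeta(y)|\le C(1+|y|)^{-1-j}$ such that

$$-2\operatorname{div}\zeta-|\zeta|^2\ge\Lambda/(1+|y|^2)\qquad\text{on }K/N \tag{2.5}$$

for all large $N$. We then take $\zeta_N(x)=N^{-1}\zeta(\Sigma^{-1}x/N)$. If $K$ is bounded, the field $\zeta(y)=-3y/(1+|y|^2)$ works with $\Lambda=5$, since the left side of (2.5) equals $6p$ at the origin.

Suppose that $K$ is unbounded, so that $p\ge2$, and let $S$ be its set of unit recession directions. We choose a smooth positive function $\psi$ on the unit sphere and a number $\kappa$, with $(p-2)^2+4\kappa>4$, such that the spherical Laplacian of $\psi$ equals $-\kappa\psi$ near $S$.

- If $p\ge5$, take $\psi=1$ and $\kappa=0$.
- If $p=3$ or $4$, then $S$ lies in a closed hemisphere, whose first Dirichlet eigenvalue is $p-1$. Near this hemisphere, let $\psi$ be the first eigenfunction of a slightly larger cap, with eigenvalue $\kappa>1$.
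- If $p=2$, then $S$ is an arc of length less than $\pi$ or a pair of antipodal points. Near $S$, let $\psi=\cos\gamma\alpha$, where $\alpha$ is the angle from the midpoint of the arc or from the nearer of the two points. Here $\gamma>1$ is close to $1$, and $\kappa=\gamma^2$.

Fix $\epsilon>0$ with $\Lambda=(p-2)^2+4\kappa-4\epsilon^2>4$, and put $v_1(y)=|y|^{1-p/2-\epsilon}\psi(y/|y|)$. Let $\Gamma$ be the cone over a small closed neighbourhood of $S$. Then $K\setminus\Gamma$ is bounded, and $-4\Delta v_1/v_1=\Lambda/|y|^2$ on $\Gamma\setminus\{0\}$.

To remove the singularity at the origin, let $v_0=a(2-|y|^2)$, with $a$ so large that $v_0\ge2v_1$ for $\frac12\le|y|\le1$. Let $\Phi$ be smooth and concave, with $\Phi(t)=t$ for $t\le\frac12$ and $\Phi(t)=1$ for $t\ge2$. Set $v=v_0\Phi(v_1/v_0)$ on the unit ball and $v=v_1$ outside. Then $v$ is smooth and positive, and equals $v_0$ on a closed ball $B_0$ about the origin.

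The function $(v_0,v_1)\mapsto v_0\Phi(v_1/v_0)$ is concave, and its partial derivatives are nonnegative and never both zero. Hence $\Delta v<0$ on $\Gamma\cup B_0$. For a large enough $T$, it follows that $-4\Delta v/v\ge\Lambda/(T^2+|y|^2)$ on $\Gamma\cup B_0$.

Take $\zeta(y)=2\nabla_y\log v(Ty)$. This field is homogeneous of degree $-1$ outside a ball, so it obeys the required bounds. The left side of (2.5) equals $-4T^2(\Delta v/v)(Ty)$, and $TK/N\subset\Gamma\cup B_0$ for large $N$. This gives (2.5). ∎

## 3. Main dominance results for convex parameter spaces

THEOREM 3.1. *Assume* (A) *or* (B)*, and suppose that $\Theta$ is not exceptional. Let $g:\Theta\to[0,\infty)$ be upper semicontinuous and not identically zero, with $|\theta|^2g(\theta)\to0$ as $|\theta|\to\infty$. Define*

$$t^*=\sup\{t:\ \text{some estimator }\delta\text{ satisfies }D(\theta,\delta)\ge t\,g(\theta)\text{ for all }\theta\in\Theta\}.$$

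*Then $0<t^*<\infty$. The supremum is attained by an estimator which is unique up to null sets, and this estimator is Bayes with respect to a proper prior on $\Theta$.*

In this section and the next, we place the origin in the interior of $\Theta$. The theorem rests on the following inequality, which is proved in Section 4.

PROPOSITION 3.1. *Assume* (A) *or* (B)*, and suppose that $\Theta$ is not exceptional. There are $N\ge1$ and $c_*>0$ such that every nonzero finite measure $\mu$ with compact support in $\Theta$ satisfies*

$$\int w_N(\theta)\,D(\theta,\delta_\mu)\,d\mu(\theta)\ \ge\ c_*\,\mu(\Theta). \tag{3.1}$$

We apply it to priors which are least favourable for the gain on compact subsets of $\Theta$. This way of producing dominating estimators belongs to the restricted Bayes theory of Hodges and Lehmann (1952); see also Kempthorne (1988). The role of (3.1) is to keep the masses of these priors bounded.

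PROOF OF THEOREM 3.1. Write $w=w_N$ and $\Theta_n=\{\theta\in\Theta:|\theta|\le n\}$. Choose $n_0$ so that $g$ does not vanish identically on $\Theta_{n_0}$. For $n\ge n_0$, define

$$t_n=\inf\Big\{\mathcal E(\mu):\ \mu\text{ is a finite measure on }\Theta_n,\ \int g\,d\mu\ge1\Big\}. \tag{3.2}$$

These numbers are finite and nonincreasing. Applying (3.1) to $\mu=\lambda/w$ and using (2.3), we obtain $\mathcal E(\lambda)\ge c_*\int w^{-1}d\lambda$ for every finite measure $\lambda$ on $\Theta_n$. Minimizing sequences for (3.2) therefore have bounded masses. By Lemma 2.1(b) and the upper semicontinuity of $g$, there is a minimizer $\mu_n$, and $t_n>0$. Since $\mathcal E$ is positively homogeneous, we have $\int g\,d\mu_n=1$, and $\mathcal E(\lambda)\ge t_n\int g\,d\lambda$ for all $\lambda$ on $\Theta_n$.

Fix $\theta\in\Theta_n$, and let $\lambda_\epsilon$ be $\mu_n$ plus a mass $\epsilon$ at $\theta$. By (2.3),

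$$t_n(1+\epsilon g(\theta))\le\mathcal E(\lambda_\epsilon)=\int D(\cdot,\delta_{\lambda_\epsilon})\,d\mu_n+\epsilon D(\theta,\delta_{\lambda_\epsilon})\le t_n+\epsilon D(\theta,\delta_{\lambda_\epsilon}).$$

Letting $\epsilon\to0$ and using Lemma 2.1(b), we get

$$D(\theta,\delta_{\mu_n})\ge t_n\,g(\theta),\qquad\theta\in\Theta_n. \tag{3.3}$$

Both sides have $\mu_n$-integral $t_n$, so equality holds $\mu_n$-almost everywhere. Now (3.1) gives

$$c_*\,\mu_n(\Theta)\le t_n\int wg\,d\mu_n .$$

Choose $r$ so that $t_{n_0}wg\le c_*/2$ for $|\theta|>r$. Splitting the integral at $|\theta|=r$, we obtain

$$\frac1{\sup g}\le\mu_n(\Theta)\le\frac{2t_n}{c_*}\max_{|\theta|\le r}w(\theta).$$

Thus the masses are bounded, and $t_\infty=\lim t_n$ is positive.

Pass to a subsequence along which $\mu_n$ converges vaguely to a finite measure $\mu$ on $\Theta$. Since $g$ is upper semicontinuous and vanishes at infinity, $\int g\,d\mu\ge1$, so $\mu\ne0$. By (3.3) and Lemma 2.1(b), $D(\cdot,\delta_\mu)\ge t_\infty g$ on $\Theta$.

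Conversely, if $D(\cdot,\delta)\ge tg$ on $\Theta$, then (2.3) gives

$$0\le\int m_{\mu_n}|\delta-\delta_{\mu_n}|^2dx\le t_n-t .$$

Hence $t\le t_\infty$, so that $t^*=t_\infty$. If $t=t^*$, Fatou's lemma shows that $\delta=\delta_\mu$ almost everywhere. ∎

COROLLARY 3.1. *Assume* (A) *or* (B)*, and suppose that $\Theta$ is not exceptional.*

(a) *Some proper Bayes estimator $\delta_\mu$ satisfies $R(\theta,\delta_\mu)<R(\theta,P)$ for every $\theta\in\Theta$.*

(b) *If $\delta_1$ dominates $P$ and $\Theta'\subset\Theta$ is bounded, then some proper Bayes estimator dominates $P$ on $\Theta$ and has risk at most $R(\theta,\delta_1)$ for every $\theta\in\Theta'$.*

PROOF. For (a), take $g(\theta)=(1+|\theta|)^{-3}$. For (b), let $g=D(\cdot,\delta_1)$ on the closure of $\Theta'$ and $g=0$ elsewhere. If $g\equiv0$, use (a). Otherwise Theorem 3.1 applies, and $\delta_1$ shows that $t^*\ge1$. ∎

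*Remark 3.1.* Under (A), suitable translates of $\Theta$ increase to $\mathbb R^p$, so $\delta_0$ is minimax on $\Theta$ (Marchand and Strawderman (2012), Corollary 1). The estimators of Corollary 3.1 are then minimax as well as admissible. The case $\Theta=\mathbb R^p$ yields proper Bayes minimax estimators in dimension $p\ge5$ for every density satisfying the assumptions of Section 2.

*Example 3.1.* The Fourier condition in (2.1) holds if the coordinates of $Z$ are independent, each with a positive characteristic function whose derivative vanishes only at zero. It also holds for normal scale mixtures, since $\hat f$ then has a negative radial derivative. The assumptions of Section 2 are thus met by independent normal, logistic or Laplace errors, by multivariate Student errors with more than six degrees of freedom, and by their nonsingular linear images.

Assumption (A) holds for the orthant and for the simple order, tree order and umbrella order cones. The orthant is not exceptional when $p\ge2$, and the order cones are not exceptional when $p\ge3$. For $\theta_1\le\dots\le\theta_p$, the estimator $P$ is the isotonic regression of $X$.

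## 4. Proof of the weighted inequality

We begin with an explicit improvement on $P$ under (A). Its first ingredient, moving boundary estimates inwards, is familiar from Charras and van Eeden (1991).

LEMMA 4.1. *Assume* (A) *and $\Theta\ne\mathbb R^p$. Some estimator $\delta$ satisfies $D(\theta,\delta)\ge c(1+s(\theta))^{-2}$ on $\Theta$. Consequently,*

$$\mathcal E(\lambda)\ge c\int(1+s)^{-2}\,d\lambda\qquad\text{for all finite measures }\lambda\text{ on }\Theta. \tag{4.1}$$

PROOF. For a bounded field $\xi$, put $I(\xi)=E_\theta[(\theta-P(X))\cdot\xi(X)]$, so that

$$D(\theta,P+\epsilon\xi)=2\epsilon I(\xi)-\epsilon^2E_\theta|\xi(X)|^2. \tag{4.2}$$

Write $s=s(\theta)$, and let $q(t)=\min_{|n|=1}\Pr(n\cdot Z>t)>0$. Choose a unit vector $e$ and $c_0>0$ such that the closed ball of radius $c_0$ about $e$ lies in the recession cone. For $x\notin\Theta$, the vector $n(x)=(P(x)-x)/d(x)$ is an inward normal at $P(x)$, and therefore $e\cdot n(x)\ge c_0$. We combine three fields.

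(1) Let $\xi_1=n$ outside $\Theta$ and $\xi_1=0$ on $\Theta$. Since $\theta-s\,n(x)\in\Theta$, we have $(\theta-P(x))\cdot n(x)\ge s$. Also, $\Theta$ has a supporting hyperplane at distance $s$ from $\theta$. Hence $I(\xi_1)\ge s\,q(s)$.

(2) Let $\xi_2(x)=-e$ if $s(x)\le L$, and $\xi_2(x)=0$ otherwise. Then

$$I(\xi_2)=E_\theta[(P(X)-X)\cdot e]+E_\theta[Z\cdot e;\ s(X)\le L].$$

The first term is at least $c_0\,q(s+1)$. Since $EZ=0$, the second is at least $-E[\,|Z|;|Z|>L-1]$ when $s\le1$. Fix $L$ so large that $I(\xi_2)\ge c_0q(2)/2$ for $s\le1$. For all $s$,

$$I(\xi_2)\ge-E[\,|Z|;\ |Z|\ge s-L]\ge-C(1+s)^{-3}.$$

(3) Let $\eta$ be a smooth probability density which is positive exactly on the open unit ball, and put $\eta_t=t^{-p}\eta(\cdot/t)$. Define

$$G=\int_1^\infty(1_{\Theta^c}*\eta_t)\,t^{-2}\,dt,\qquad\xi_3=G\,\Sigma^{-1}e .$$

Only values $t\ge s(x)$ contribute at $x$, so $|\nabla^jG(x)|\le C(1+s(x))^{-1-j}$ for $j=0,1,2$. We may write $\Theta=\{y+ue:\ y\perp e,\ u\ge\beta(y)\}$ with $\beta$ Lipschitz. For $t\ge4s$, it follows that

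$$-\partial_e(1_{\Theta^c}*\eta_t)(\theta)=\int_{e^\perp}\eta_t(\theta-y-\beta(y)e)\,dy\ge c/t,$$

and the left side is nonnegative for every $t$. Thus $-\partial_eG(\theta)\ge c(1+s)^{-2}$. Writing $\theta-P(X)=-Z+(X-P(X))$, and using Lemma 2.2 and (2.2), we find

$$I(\xi_3)\ge c(1+s)^{-2}-C(1+s)^{-3}.$$

Now take $\xi=\xi_3+a_2\xi_2+a_1\xi_1$. First choose $a_2>0$ so that $I(\xi_3+a_2\xi_2)\ge1$ for $s\le1$. This quantity is also at least $c(1+s)^{-2}$ for $s$ beyond some $L'$. Then choose $a_1>0$ so that $I(\xi)\ge1$ for $1\le s\le L'$. We obtain $I(\xi)\ge c(1+s)^{-2}$ on all of $\Theta$.

Since $|\xi(x)|\le C/(1+s(x))$, we also have $E_\theta|\xi(X)|^2\le C(1+s)^{-2}$. A small $\epsilon$ in (4.2) gives the required estimator, and (4.1) follows from (2.3). ∎

For a general convex set, (4.1) is not available, because $\Theta$ may have arbitrarily thin parts. The next lemma isolates the two consequences that we need, and proves them under either assumption. Part (ii) is the Hardy-type inequality.

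LEMMA 4.2. *Assume* (A) *or* (B)*, with $\Theta$ not exceptional. For $N=1,2,\dots$, let $\mu_N$ be a probability measure with compact support in $\Theta$, and put $\lambda_N=w_N\mu_N$. If $\mathcal E(\lambda_N)$ is bounded, then*

(i) *$\mu_N\{s\le L\}\to0$ for every $L<\infty$;*

(ii) *$\liminf\mathcal E(\lambda_N)\ge\Lambda$, with $\Lambda$ as in Lemma 2.4.*

PROOF. *Under* (A). By (4.1), $\int(1+s)^{-2}d\lambda_N$ is bounded; this is trivial if $\Theta=\mathbb R^p$. Since $\mu_N\le\lambda_N/N^2$, part (i) follows. Next, Lemma 2.2 with $\varrho=w_N^{1/2}$, together with (2.2) and (2.4), gives

$$\begin{aligned}D(\theta,P+\zeta_N)&=-2E_\theta[Z\cdot\zeta_N(X)]-E_\theta|\zeta_N(X)|^2+2E_\theta[(X-P(X))\cdot\zeta_N(X)]\\&\ge\frac{\Lambda-C/N}{w_N(\theta)}-\frac{C}{N(1+s(\theta))^2}.\end{aligned}$$

Integrating against $\lambda_N$ and using (2.3), we obtain $\mathcal E(\lambda_N)\ge\Lambda-C/N$.

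*Under* (B). We may suppose that $\Theta\neq\mathbb R^p$. Write $w=w_N$, $m=m_{\mu_N}$ and $M=m_{\lambda_N}$. Since $w^{1/2}\ge N$ is $1$-Lipschitz,

$$\int|M/w-m|\,dx\le\sup_\theta E\Big|\frac{w(\theta)}{w(\theta+Z)}-1\Big|\le\frac CN. \tag{4.3}$$

Put $u=M^{1/2}e^{d^2/4}$. From $\delta_{\lambda_N}=x+\nabla\log M$ and $\nabla(d^2/2)=x-P(x)$, we have

$$\mathcal E(\lambda_N)=4\int|\nabla u|^2e^{-d^2/2}\,dx. \tag{4.4}$$

(1) *A local inequality.* Let $0<r\le1$ and $L<\infty$. We claim that there is a constant $C_{r,L}$, independent of the measure on $\Theta$ which defines $u$, such that

$$\int_{B(y,2)}u^2\le C_{r,L}\int_{B(y,2)}|\nabla u|^2\qquad\text{whenever }r\le s(y)\le L. \tag{4.5}$$

Suppose not. After translating $y$ to the origin and normalizing, we obtain measures $\pi_k$ whose functions $u_k$ satisfy $\int_{B(0,2)}u_k^2=1$ and $\int_{B(0,2)}|\nabla u_k|^2\to0$. By Poincaré's inequality, $u_k$ converges in $L^2(B(0,2))$ to a positive constant. On $B(0,r)$ we have $u_k^2=m_{\pi_k}$, so the functions

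$$e^{|x|^2/2}m_{\pi_k}(x)=\int e^{x\cdot\theta}\phi(\theta)\,d\pi_k(\theta)$$

converge to $c\,e^{|x|^2/2}$ in $L^1(B(0,r))$. Being convex, they also converge pointwise on this open ball. By the continuity theorem for moment generating functions, the measures $\phi\,\pi_k$ converge weakly to $c$ times the standard normal distribution.

However, each $\pi_k$ vanishes on an open half-space at distance $L$ from the origin. Along a subsequence, they all vanish on one fixed open ball. This contradiction proves (4.5).

Let $H_{r,L}$ be the set of points within distance $1$ of $\{r\le s\le L\}$. The balls of radius $2$ about a maximal $1$-separated subset of $\{r\le s\le L\}$ cover $H_{r,L}$ with bounded overlap, and $d\le2$ on them. Summing (4.5) and using (4.4) gives

$$\int_{H_{r,L}}M\le C_{r,L}\,\mathcal E(\lambda_N). \tag{4.6}$$

(2) *Proof of* (i). Let $Q=\{d\le1\}$ and $0<t<\frac12$. A ray from the origin which meets the shell $Q\setminus(1-t)Q$ leaves $Q$ at a finite distance $\rho$. Along this ray,

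$$\sup_{[\rho/2,\rho]}u^2\le\frac4\rho\int_{\rho/2}^\rho u^2+\rho\int_{\rho/2}^\rho|\nabla u|^2 .$$

On $[\rho/2,\rho]$, the weight $|x|^{p-1}/w$ varies by a bounded factor, and $\rho^2/w\le4$. Multiply by this weight, and integrate over $[(1-t)\rho,\rho]$ and then over directions. By (4.3) and (4.4),

$$\int_{Q\setminus(1-t)Q}\frac Mw\le Ct\int_Q\Big(\frac{u^2}w+|\nabla u|^2\Big)\le Ct, \tag{4.7}$$

where $C$ is independent of $t$ and $N$.

Put $r=t\min(1,s(0))$. Every point of $(1-t)Q$ is within distance $1$ of $(1-t)\Theta$, and $s\ge r$ on $(1-t)\Theta$ by convexity. Hence $Q\cap\{s\le L+1\}$ is contained in the union of the shell and $H_{r,L+2}$. By (4.3), (4.6) and (4.7),

$$\Pr(|Z|\le1)\,\mu_N\{s\le L\}\le\int_{Q\cap\{s\le L+1\}}m\le\frac CN+Ct+\frac{C_{r,L+2}\,\mathcal E(\lambda_N)}{N^2}.$$

Let $N\to\infty$ and then $t\to0$.

(3) *Proof of* (ii). Let $\chi=\min(1,(s-1)_+)$. Since $P(x)=x$ on the support of $\chi$, an integration by parts gives

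$$\begin{aligned}\mathcal E(\lambda_N)&\ge\int\chi\frac{|\nabla M|^2}M\ge\int\chi\,(2\nabla M\cdot\zeta_N-M|\zeta_N|^2)\\&=\int\chi M(-2\operatorname{div}\zeta_N-|\zeta_N|^2)-2\int M\,\nabla\chi\cdot\zeta_N\ \ge\ \Lambda\int\frac{\chi M}w-\frac CN\int_{H_{1,2}}M .\end{aligned}$$

The last term tends to zero by (4.6). For every $L>2$, we have $\int(1-\chi)m\le\mu_N\{s\le L\}+\Pr(|Z|\ge L-2)$. By (i) and (4.3), it follows that $\int\chi M/w\to1$. ∎

PROOF OF PROPOSITION 3.1. Suppose that the proposition fails. Then, for each integer $N$, there is a compactly supported probability measure $\mu=\mu_N$ on $\Theta$ for which the left side of (3.1) is at most $1/N$. Put $\lambda=w_N\mu$. By (2.3), this says that

$$\mathcal E(\lambda)-J_N\le\frac1N,\qquad\text{where }J_N=\int m_\lambda|\delta_\lambda-\delta_\mu|^2dx. \tag{4.8}$$

We show that $\liminf\mathcal E(\lambda)\ge\Lambda$ and $\limsup J_N\le4$.

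Let $E_x$ refer to the prior $\mu$, and put $T=\theta-\delta_\mu(x)$ and $W=E_xw_N(\theta)$. Then $m_\lambda=Wm_\mu$ and $\delta_\lambda-\delta_\mu=E_x[Tw_N(\theta)]/W$. Since $w_N$ is a convex quadratic,

$$E_x[Tw_N(\theta)]=2\Sigma_\mu\Sigma^{-2}\delta_\mu+E_x\big[T|\Sigma^{-1}T|^2\big],\qquad W\ge N^2+|\Sigma^{-1}\delta_\mu|^2 .$$

Therefore, with $\|\cdot\|$ the operator norm,

$$W^{1/2}|\delta_\lambda-\delta_\mu|\le2\|\Sigma_\mu\Sigma^{-1}\|+\frac CN\,E_x|Z|^3 .$$

Taking norms in $L^2(m_\mu)$, we obtain

$$J_N^{1/2}\le2+C\Big(\int m_\mu\|\Sigma_\mu-\Sigma\|^2dx\Big)^{1/2}+\frac CN. \tag{4.9}$$

Since $\int m_\mu\|\Sigma_\mu\|^2\le E|Z|^4$, the sequence $J_N$ is bounded. By (4.8), so is $\mathcal E(\lambda)$. Lemma 4.2 applies, and gives $\liminf\mathcal E(\lambda)\ge\Lambda$.

Next, $m_\mu\le m_\lambda/N^2$, so $\mathcal E(\mu)\le2(\mathcal E(\lambda)+J_N)/N^2\to0$. By (2.2) and Lemma 4.2(i),

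$$\int m_\mu|\delta_\mu-x|\,dx\le\mathcal E(\mu)^{1/2}+\int E_\theta\, d(X)\,d\mu\to0 .$$

Lemma 2.3 and (4.9) now give $\limsup J_N\le4$. Since $\Lambda>4$, this contradicts (4.8). ∎

## 5. The exceptional parameter spaces in the normal case

THEOREM 5.1. *Let $X\sim N_p(\theta,I_p)$, and let $\Theta$ be closed and convex with nonempty interior. The restricted maximum likelihood estimator is dominated by a proper Bayes estimator if and only if $\Theta$ is not exceptional.*

PROOF. Sufficiency is Corollary 3.1. Necessity is known for $\Theta=\mathbb R^p$, as recalled in the Introduction, but one argument covers all six cases. Suppose that $\mu$ is a probability measure with $R(\theta,\delta_\mu)\le p$ on $\Theta$, and put $U=\log m_\mu$.

We have $c\,e^{-|x|^2}\le m_\mu(x)\le1$. Also, Jensen's inequality gives $E_x|Z|^2\le2\log E_xe^{|Z|^2/2}\le-2U(x)$. Thus $U$, $\nabla U=-E_xZ$ and $\nabla^2U=\Sigma_\mu-I_p$ all grow at most quadratically. Define $v(\theta)=\exp\{\frac12E_\theta U(X)\}$. By Jensen's inequality and Stein's identity,

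$$\frac{4\Delta v}v=2E_\theta\Delta U+|E_\theta\nabla U|^2\le E_\theta[2\Delta U+|\nabla U|^2]=R(\theta,\delta_\mu)-p\le0\qquad\text{on }\Theta .$$

Moreover, $v^2\le m_\mu*\phi$. So $v$ is smooth, positive, square integrable, and superharmonic on $\Theta$.

No such function exists on an exceptional set. On a half-line $[a,\infty)$, a positive concave function is nondecreasing. On the half-plane $\{\theta_1\ge0\}$, the minimum principle gives $v\ge c\,\theta_1/|\theta|^2$ for $|\theta|\ge1$. These two cases also cover $\mathbb R$ and $\mathbb R^2$. On $\mathbb R^3$ and $\mathbb R^4$, the minimum principle gives $v\ge c|\theta|^{2-p}$ for $|\theta|\ge1$. In every case, $\int_\Theta v^2=\infty$. ∎

## 6. The case of the half-line $\Theta=[0,\infty)$

We now take $p=1$, drop assumption (2.1), and write $\sigma^2=EZ^2$. The benchmark in this section is the MRE estimator $\delta_0$. Marchand and Strawderman (2005) showed that $\sigma^2$ is the minimax risk on $[0,\infty)$, and that

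$$\delta_U(x)=x+h_U(x),\qquad h_U(x)=-E[Z\mid Z\le x],$$

attains it. Their use of the integral expression of risk difference (Kubokawa (1994)) gives, with $F$ the distribution function of $Z$,

$$\sigma^2-R(\theta,\delta_U)=2\int|h_U'(t)|\,F(t-\theta)\{h_U(t-\theta)-h_U(t)\}\,dt. \tag{6.1}$$

The minimaxity of $\delta_U$ does not depend on the tails of $f$. The existence of a *proper* Bayes minimax estimator does. Tapering the uniform prior costs an amount of order $\theta^{-2}$ in risk for large $\theta$, and with a heavy left tail, the gain from correcting negative observations can pay for this.

THEOREM 6.1. *Let $\Theta=[0,\infty)$, and let $f$ be as in Section 2, without assumption* (2.1).

(a) *Suppose that, for some $2<\nu<4$, we have $f(z)\sim c|z|^{-1-\nu}$ as $z\to-\infty$ and $f(z)=O(z^{-1-\nu})$ as $z\to\infty$. For all large $b$, the Bayes estimator $\delta_b$ for the proper prior density proportional to $(b+\theta)^{-\nu/2}$ satisfies $R(\theta,\delta_b)<\sigma^2$ for every $\theta\ge0$.*

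(b) *Suppose that $\Pr(|Z|>t)=O(t^{-4})$, and put*

$$V=\limsup_{t\to\infty}t^2E[Z^2;\,Z<-t],\qquad\tau=\inf_z\frac1{f(z)}\int_z^\infty yf(y)\,dy .$$

*If $\sigma^4+V<4\sigma^2\tau$, then no proper Bayes estimator is minimax.*

PROOF. (a) Put $\alpha=\nu/2$, so that $\max(1,\nu-2)<\alpha<\min(2,\nu-1)$. All estimates below are uniform in $b\ge1$. Since the prior density is decreasing, $0<\delta_b<\delta_U$. Also $\delta_U(x)\sim|x|/(\nu-1)$ as $x\to-\infty$.

For $x\ge1$, we have

$$h_b(x):=\delta_b(x)-x=-\frac{E[Zk(Z)]}{E\,k(Z)},\qquad k(z)=\Big(1-\frac z{b+x}\Big)^{-\alpha}1[z\le x].$$

For $|z|\le x/2$, we have $k(z)=1+\alpha z/(b+x)+O(|z/x|^\alpha)$, and $E|Z|^{1+\alpha}<\infty$. For $z<-x/2$, we have $k\le1$. For $x/2<z\le x$, we have $k(z)\le\{(1+x)/(1+x-z)\}^\alpha$ and $zf(z)=O(x^{-\nu})$, so this range contributes $O(x^{\alpha-\nu})=O(x^{-\alpha})$ to $E[Zk(Z)]$. Finally,

$$E[\,|Z|+Z^2/x;\ |Z|>x/2]=O(x^{1-\nu}).$$

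Hence $E[Zk(Z)]=\alpha\sigma^2/(b+x)+O(x^{-\alpha})$. Similarly $Ek(Z)=1+O(1/x)$, and $Ek(Z)\ge\Pr(0\le Z\le1)$. Since $h_b$ is bounded on $[0,1]$, we conclude that

$$h_b(x)=-\frac{\alpha\sigma^2}{b+x}+O\big((1+x)^{-\alpha}\big),\qquad x\ge0. \tag{6.2}$$

Now write

$$\sigma^2-R(\theta,\delta_b)=E_\theta[Z^2-(\delta_b-\theta)^2;\ X<0]-E_\theta[2Zh_b+h_b^2;\ X\ge0].$$

Splitting at $|Z|=\theta/2$, and using (6.2) and $EZ=0$, we see that the second expectation is $O(\theta^{-\alpha})$. For large $\theta$ and all $x<0$, the bounds $0<\delta_b<\delta_U$ give $|\delta_b(x)-\theta|\le\max(\theta,|x|)$, while $|x-\theta|=\theta+|x|$. The first expectation is therefore at least

$$2\theta E_\theta[\,|X|;\,X<0]\ge2\theta^2\Pr(Z<-2\theta)\ge c\,\theta^{2-\nu}.$$

Since $\nu-2<\alpha$, there is an $L$, independent of $b$, such that $R(\theta,\delta_b)<\sigma^2$ for $\theta\ge L$.

It remains to treat $0\le\theta\le L$. The derivative $h_U'=-f\delta_U/F$ is continuous and negative. Restricting the integral in (6.1) to $[0,1]$ thus gives $\sigma^2-R(\theta,\delta_U)\ge c\,\theta$. On the other hand,

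$$R(\theta,\delta_b)-R(\theta,\delta_U)=E_\theta[(\delta_U-\delta_b)(2\theta-\delta_U-\delta_b)]<2\theta\,E_\theta[\delta_U-\delta_b].$$

As $b\to\infty$, we have $\delta_b\to\delta_U$ pointwise. By dominated convergence, the last expectation tends to zero uniformly on $[0,L]$. This proves (a).

(b) Suppose that $\mu$ is a probability measure and that $\delta_\mu(x)=x+h(x)$ is minimax. For a finite measure $\lambda$ on $\Theta$, write $\delta_\lambda(x)=x+h_\lambda(x)$. Identity (2.3), with $\delta_0$ in place of $P$, gives

$$\int m_\lambda(h-h_\lambda)^2\le\int m_\lambda h_\lambda^2. \tag{6.3}$$

Let $\lambda$ have density $\ell(\theta)=(1+\theta)(1+\theta/N)^{-5/2}$, with $N\ge1$. Then $|\ell^{(j)}(\theta)|\le C\ell(\theta)/(1+\theta)^j$ for $j=1,2$, and

$$\ell(\theta)/\ell(x)\le\max\{(1+\theta)/(1+x),\ (1+x)^{3/2}\}.$$

Use Taylor's formula for $|Z|\le x/2$ and this ratio bound for $|Z|>x/2$. Uniformly in $N$ and $x\ge1$, we obtain $m_\lambda\ge c\,\ell$ and

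$$m_\lambda=\ell\,(1+O(x^{-1})),\qquad m_\lambda h_\lambda=\sigma^2\ell'+O(\ell\,x^{-3/2}). \tag{6.4}$$

It follows that

$$\int_1^\infty m_\lambda h_\lambda^2=\sigma^4\int_1^\infty\frac{\ell'^2}{\ell}+O(1)=\sigma^4\log N+O(1).$$

By Jensen's inequality,

$$\int_{-\infty}^1m_\lambda h_\lambda^2\le\int_0^\infty\ell(\theta)\,E[Z^2;\,Z<1-\theta]\,d\theta\le(V+o(1))\log N .$$

Given $0<\eta<1$, (6.4) provides $x_0$ and $\epsilon>0$ such that $m_\lambda h_\lambda\ge(1-\eta)\sigma^2$ on $[x_0,\epsilon N]$ for all large $N$. On this interval, $(h-h_\lambda)^2\ge4h_\lambda h_-$, where $h_-=\max(-h,0)$. Inserting these estimates into (6.3) and letting $\eta\to0$, we find

$$\limsup_{x\to\infty}\frac1{\log x}\int_1^xh_-\le\frac{\sigma^4+V}{4\sigma^2}<\tau. \tag{6.5}$$

Let $H$ be the convolution of $\mu$ with the function $z\mapsto\int_z^\infty yf(y)\,dy$. Then $\int H=\sigma^2$, $H\ge\tau m_\mu$ and $H'=m_\mu h$. Hence $(\log H)'\ge-h_-/\tau$, and (6.5) gives $H(x)\ge1/x$ for large $x$. This contradicts the integrability of $H$. ∎

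COROLLARY 6.1. *For Student errors with $\nu>2$ degrees of freedom and $\Theta=[0,\infty)$, a proper Bayes minimax estimator exists if and only if $\nu<4$.*

PROOF. Part (a) of Theorem 6.1 applies for $\nu<4$. For $\nu\ge4$, we use

$$\int_z^\infty yf(y)\,dy=\frac{\nu+z^2}{\nu-1}f(z),$$

so that $\tau=\nu/(\nu-1)$, while $\sigma^2=\nu/(\nu-2)$. If $\nu>4$, then $V=0$ and $\sigma^2<4\tau$. If $\nu=4$, then $f(z)\sim12|z|^{-5}$ and $V=6$, so $\sigma^4+V=10<32/3=4\sigma^2\tau$. In both cases, part (b) applies. ∎

*Remark 6.1.* Corollary 6.1 shows that for $\nu\ge4$, no proper Bayes estimator dominates $\max(0,X)$. For $2<\nu<4$ we have proved dominance over $\delta_0$ only, and we do not know whether a proper Bayes estimator can also dominate $\max(0,X)$. The converse for non-normal errors on the other exceptional sets, and extensions to other losses, are not treated here.

## REFERENCES

Agmon, S. (1982). *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*, Princeton University Press, Princeton.

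Bhagwat, P., Strawderman, W. E. and George, E. I. (2026). Proper Bayes minimax multiple shrinkage estimation, arXiv:2607.23717.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems, *Annals of Mathematical Statistics*, **42**, 855–903.

Charras, A. and van Eeden, C. (1991). Bayes and admissibility properties of estimators in truncated parameter spaces, *Canadian Journal of Statistics*, **19**, 121–134.

Farrell, R. H. (1964). Estimators of a location parameter in the absolutely continuous case, *Annals of Mathematical Statistics*, **35**, 949–998.

Fourdrinier, D., Kortbi, O. and Strawderman, W. E. (2008). Bayes minimax estimators of the mean of a scale mixture of multivariate normal distributions, *Journal of Multivariate Analysis*, **99**, 74–93.

Fourdrinier, D., Strawderman, W. E. and Wells, M. T. (2006). Estimation of a location parameter with restrictions or "vague information" for spherically symmetric distributions, *Annals of the Institute of Statistical Mathematics*, **58**, 73–92.

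Hartigan, J. A. (2004). Uniform priors on convex sets improve risk, *Statistics & Probability Letters*, **67**, 285–288.

Hodges, J. L. and Lehmann, E. L. (1952). The use of previous experience in reaching statistical decisions, *Annals of Mathematical Statistics*, **23**, 396–407.

Katz, M. (1961). Admissible and minimax estimates of parameters in truncated spaces, *Annals of Mathematical Statistics*, **32**, 136–142.

Kempthorne, P. J. (1988). Dominating inadmissible procedures using compromise decision theory, *Statistical Decision Theory and Related Topics IV* (eds. S. S. Gupta and J. O. Berger), Vol. 1, Springer, New York.

Kubokawa, T. (1994). A unified approach to improving equivariant estimators, *Annals of Statistics*, **22**, 290–299.

Marchand, É. and Perron, F. (2001). Improving on the MLE of a bounded normal mean, *Annals of Statistics*, **29**, 1078–1093.

Marchand, É. and Strawderman, W. E. (2005). Improving on the minimum risk equivariant estimator of a location parameter which is constrained to an interval or a half-interval, *Annals of the Institute of Statistical Mathematics*, **57**, 129–143.

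Marchand, É. and Strawderman, W. E. (2012). A unified minimax result for restricted parameter spaces, *Bernoulli*, **18**, 635–643.

Rudin, W. (1962). *Fourier Analysis on Groups*, Interscience, New York.

Sacks, J. (1963). Generalized Bayes solutions in estimation problems, *Annals of Mathematical Statistics*, **34**, 751–768.

Sengupta, D. and Sen, P. K. (1991). Shrinkage estimation in a restricted parameter space, *Sankhyā, Series A*, **53**, 389–411.

Shao, P. Y.-S. and Strawderman, W. E. (1996). Improving on the MLE of a positive normal mean, *Statistica Sinica*, **6**.

Strawderman, W. E. (1971). Proper Bayes minimax estimators of the multivariate normal mean, *Annals of Mathematical Statistics*, **42**, 385–388.

Strawderman, W. E. (1972). On the existence of proper Bayes minimax estimators of the mean of a multivariate normal distribution, *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability*, **1**, 51–55.

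Tsukuma, H. and Kubokawa, T. (2008). Stein's phenomenon in estimation of means restricted to a polyhedral convex cone, *Journal of Multivariate Analysis*, **99**, 141–164.

van Eeden, C. (2006). *Restricted Parameter Space Estimation Problems: Admissibility and Minimaxity Properties*, Lecture Notes in Statistics, **188**, Springer, New York.
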